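\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{flushleft}
{\Large\bf A Paley--Wiener criterion for root-$n$ estimation in bearings-only tracking with small centred trajectory noise.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{flushleft}
{\bf ABSTRACT.
We consider bearings-only tracking of a target that departs from a linearly parametrized, observable trajectory with unknown initial position, by small bounded displacements of unknown law. Gassiat and Landelle obtained the rate $\sqrt n$ when this law is isotropic. When it is only known to be centred, or symmetric, we show that the answer is decided by the known density $g$ of the measurement errors. Under regularity conditions on $g$, the rate $\sqrt n$ can be attained uniformly if and only if $\int(1+\xi^2)^{-1}\log|\hat g(\xi)|\,d\xi>-\infty$. For Laplace errors, and for symmetric stable errors of index less than one, it is attained by an explicit asymptotically normal estimator. For Gaussian, logistic and Student errors it is unattainable, and it is recovered exactly when the bound on the displacements decreases at least like a power of the sample size.}
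\end{flushleft}

\section{Introduction}

A passive sensor measures the direction of a target but not its distance. Bearings-only tracking (BOT) recovers the missing coordinate from the motion of the sensor and from a model for the motion of the target, see \cite{NA}. Gassiat and Landelle \cite{GL} asked what can be estimated when the target follows the model only up to a random displacement of unknown law. If the plane is identified with $\C$, their model for BOT reads
\begin{equation}\label{eq:model}
\left\{\begin{array}{l}
X_k=S_\theta(t_k)+\e_k,\\
Y_k=\Arg\big(X_k-O(t_k)\big)+V_k,
\end{array}\right.
\qquad t_k=\frac kn,\quad k=1,\dots,n.
\end{equation}
The path $O$ of the observer is known, and $\theta$ is to be estimated from $Y_1,\dots,Y_n$. The observation noise $(V_k)$ is i.i.d. with known density $g$, and we write $\hat g(\xi)=\esp e^{i\xi V_1}$. The trajectory noise $(\e_k)$ is independent of $(V_k)$. Unless otherwise stated, it is i.i.d. with unknown law $F$.

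It is proved in \cite{GL} that least squares converge at rate $\sqrt n$ if the trajectory noise leaves the mean bearing unchanged. This property is derived there from isotropy, and a simulation with anisotropic noise suggests that isotropy might be unnecessary. However, for centred noise bounded by $\rho$,
$$
\esp\Arg(z+\e_1)-\Arg z=-\tfrac12\im\big(z^{-2}\,\esp\e_1^2\big)+O(\rho^3),
$$
and the complex number $\esp\e_1^2$ vanishes only if the covariance matrix is scalar. The natural hypothesis is that the noise is centred, which says no more than that $S_\theta$ is the mean trajectory. Our purpose is to decide whether the rate $\sqrt n$ survives under this hypothesis.

The answer depends on the other noise. Consider a linear observable trajectory model with unknown initial position, and displacements bounded by a small fixed constant. Under regularity conditions on $g$ (Assumptions \ref{ass:fourier} and \ref{ass:reg}), we prove that $\theta$ can be estimated at rate $\sqrt n$, uniformly in $\theta$ and in the centred law $F$, if and only if
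\begin{equation}\label{eq:PW}
\int_{\R}\frac{\log|\hat g(\xi)|}{1+\xi^2}\,d\xi>-\infty .
\end{equation}
This is the condition of Paley and Wiener \cite{PW}. The criterion is the same if $F$ is known to be symmetric. In particular, with Gaussian measurement errors, no estimator allows one to weaken isotropy to symmetry while keeping the rate $\sqrt n$ uniformly.

Rates in deconvolution and in errors-in-variables regression are known to depend on the decay of $\hat g$, see \cite{Fan,BT}. The boundary (\ref{eq:PW}) is not the usual one between ordinary smooth and supersmooth errors: among symmetric stable laws, which are all supersmooth, it lies at the Cauchy law. A characterization of a similar type, for a different model, is Chamberlain's theorem on logistic errors in binary panels \cite{Ch}. We know of no earlier criterion for model (\ref{eq:model}).

Several of our tools have a history. The laws of the bearings form a weighted fan-beam transform of $F$, whose consistency conditions are studied in tomography \cite{Cl,TY}. Our estimating equations can be read as smoothed first moment conditions for parallel projections \cite{Nat}. Recovering a latent mean by sweeping a threshold across its support is also the idea of the special regressor method \cite{Le}. The role of analyticity in unbiased correction for Gaussian errors goes back to \cite{St}. Our lower bounds use the duality between estimating equations and nuisance scores, as in \cite{vdV,Bo}, together with Beurling's approach to quasi-analyticity \cite[Chapter VII]{Ko}.

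Section \ref{sec:ls} constructs the estimator and proves its asymptotic normality under (\ref{eq:PW}), see Theorem \ref{thm:upper}. Section \ref{sec:lik} shows that otherwise a displacement of the trajectory can be hidden by a symmetric change of the noise, see Theorem \ref{thm:lower}. Section \ref{sec:bot} gives the criterion, Theorem \ref{thm:main}. For errors such as the Gaussian, it also determines how small the trajectory noise must be for the rate $\sqrt n$ to return, see Theorem \ref{thm:small}. Section \ref{sec:further} discusses accurate sensors and the limits of the results.

We write $v\cdot w=\re(v\bar w)$ for the scalar product of the plane, $z_\theta=S_\theta-O$ and $\beta_\theta=\Arg z_\theta$. The true parameter is $\theta^*$, and
$$
z=z_{\theta^*},\qquad \beta=\beta_{\theta^*},\qquad \phi(x,t)=\Arg(z(t)+x).
$$
Let ${\cal C}(\rho)$ be the set of centred laws on $\{|x|\le\rho\}$, and ${\cal S}(\rho)$ the subset of those invariant under $x\mapsto-x$. The law of $(Y_1,\dots,Y_n)$ is $\PP_{n,\theta,F}$.

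\section{Least squares estimation with flattened norms}
\label{sec:ls}

The following assumption is in force in the whole paper. It covers the linear trajectory models of \cite{GL} with Lipschitz basis functions, in particular uniform linear motion.

\begin{assumption}\label{ass:geo}
$S_\theta=\theta_1e_1+\dots+\theta_me_m$, where $e_1,\dots,e_m$ and $O$ are Lipschitz maps from $[0,1]$ to $\C$. The parameter set $\Theta\subset\R^m$ is compact with nonempty interior, and $\re z_\theta(t)\ge R>0$ on $\Theta\times[0,1]$.
\end{assumption}

We always take $\rho\le R/2$, so that $\Arg$ in (\ref{eq:model}) is the arctangent used in \cite{GL}. To estimate $\theta$ we also need observability.

\begin{assumption}\label{ass:obs}
If $\theta\in\Theta$ and $a\in\R^m$ satisfy $\beta_\theta'(t)\,\big(ie^{i\beta_\theta(t)}\big)\cdot S_a(t)=0$ for almost every $t$, then $a=0$.
\end{assumption}

One has $a^T\nabla_\theta\beta_\theta=(ie^{i\beta_\theta})\cdot S_a/|z_\theta|$. So if the bearing is constant on no interval, Assumption \ref{ass:obs} is just the invertibility of the matrix $I_R(\theta)=\int_0^1\nabla_\theta\beta_\theta\nabla_\theta\beta_\theta^T\,dt$ of \cite{GL}. A constant is called \emph{geometric} if it depends only on $O$, $e_1,\dots,e_m$, $\Theta$ and $R$.

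\subsection{The estimator}

The change of range is the integral of the radial velocity, and the radial direction is what the sensor measures. We use this identity after replacing the Euclidean norm by one that is linear near the two end points, so that centred noise does not change its mean there.

Let $\kappa:\R\to[0,1]$ be continuous and $\pi$-periodic, and put
\begin{equation}\label{eq:K}
K(\phi)=\frac12\int_{\phi-\pi}^{\phi}\kappa(\gamma)\,ie^{i\gamma}\,d\gamma,
\qquad N(w)=K(\Arg w)\cdot w .
\end{equation}
For $\kappa=1$ one gets $K(\phi)=e^{i\phi}$ and $N(w)=|w|$. In general $K'(\phi)=\kappa(\phi)ie^{i\phi}$ is orthogonal to $e^{i\phi}$, hence $\nabla N(w)=K(\Arg w)$. Therefore, for $|x|<R$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:id}
\int_0^\tau K(\phi(x,t))\cdot z'(t)\,dt=N(z(\tau)+x)-N(z(0)+x).
\end{equation}

We first choose the end points. Consider
\begin{equation}\label{eq:D}
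\int_0^\tau\beta_\theta'\,(ie^{i\beta_\theta})\cdot S_a\,dt
=\Big[e^{i\beta_\theta}\cdot S_a\Big]_0^\tau-\int_0^\tau e^{i\beta_\theta}\cdot S_a'\,dt .
\end{equation}
This is continuous in $(\theta,a)$. By Assumption \ref{ass:obs}, for each $\theta\in\Theta$ and $a\neq0$ it is nonzero for some $\tau$. By compactness there are $0=\tau_0<\tau_1<\dots<\tau_J\le1$ and $c_0>0$ such that the vector $D_\theta a$ of the values of (\ref{eq:D}) at $\tau_1,\dots,\tau_J$ satisfies
\begin{equation}\label{eq:c0}
\|D_\theta a\|\ge c_0\|a\|,\qquad \theta\in\Theta,\ a\in\R^m .
\end{equation}

Suppose that $\hat g$ does not vanish. For $0\le j\le J$, let $b_j$ be the argument of the average of $e^{iY_k}/\hat g(1)$ over the indices such that $|t_k-\tau_j|\le n^{-1/2}$, with $\Arg0=0$. It is a rough estimate of $\beta(\tau_j)$.

Let $q:\R\to[0,1]$ be continuous and $\pi$-periodic, with Fourier series $\sum_l q_le^{2il\gamma}$. It will be chosen small near $\pi\Z$ and close to $1$ elsewhere. We require that
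$$
B_g(q)=\sum_{\xi\ \rm odd}\frac{\bar c_\xi}{|\hat g(\xi)|}<\infty,
\qquad\text{where}\quad
\bar c_\xi=\frac1{|\xi|}\sum_{2l+2l'+1=\xi}|q_lq_{l'}| .
$$
For $1\le j\le J$, let $K_j$ be given by (\ref{eq:K}) with $\kappa(\gamma)=q(\gamma-b_0)q(\gamma-b_j)$. Integration of the Fourier series gives $K_j(\phi)=\sum_{\xi\ \rm odd}c_{j,\xi}e^{i\xi\phi}$ with $|c_{j,\xi}|\le\bar c_\xi$. Its deconvolved version is
$$
\tilde K_j(y)=\sum_{\xi\ \rm odd}\frac{c_{j,\xi}}{\hat g(\xi)}\,e^{i\xi y}.
$$
For a Lipschitz path $f:[0,1]\to\C$, put $\Delta_kf=f(t_k)-f(t_{k-1})$ and define $\Lambda(f)\in\R^J$ by
$$
\Lambda_j(f)=K_j(b_j)\cdot f(\tau_j)-K_j(b_0)\cdot f(0)-\sum_{1\le k\le n\tau_j}\tilde K_j(Y_k)\cdot\Delta_kf .
$$
The estimator is
$$
\hat\theta_n=\arg\min_{\theta\in\R^m}\|\Lambda(S_\theta)-\Lambda(O)\|^2 .
$$
This is a linear least squares problem, and we take its solution of minimal norm.

\subsection{Rate of convergence}

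\begin{prop}\label{prop:bound}
Under Assumptions \ref{ass:geo} and \ref{ass:obs}, there are positive geometric constants $\eta_0\le1$, $\rho_1\le R/2$, $n_0$, $C_1$, $C_2$ with the following property. Suppose that $\hat g$ does not vanish, $B_g(q)<\infty$ and $\int_0^\pi(1-q)\le\eta_0$. Let $\rho\le\rho_1$ and $r_n=C_1(\rho+n^{-1/5})$. Then for all $\theta^*\in\Theta$, $F\in{\cal C}(\rho)$, $n\ge n_0$ and $M>0$,
\begin{multline*}
\PP_{n,\theta^*,F}\Big(\|\hat\theta_n-\theta^*\|>\frac M{\sqrt n}+C_2\sup_{|\gamma|\le r_n}q(\gamma)\Big)\\
\le C_2\Big\{(1+B_g(q))^2\Big(\frac1{M^2}+\frac1n\Big)+\frac{n^{-1/10}}{|\hat g(1)|^2}\Big\}.
\end{multline*}
If the $\e_k$ have common law $F$ but are dependent, with strong mixing coefficients $\alpha_k$, the bound holds with the right-hand side multiplied by $1+\sum_k\alpha_k$.
\end{prop}

\begin{proof}
All constants in this proof are geometric. The average defining $b_j$ has mean $e^{i\beta(\tau_j)}+O(\rho+n^{-1/2})$ and variance at most $C|\hat g(1)|^{-2}n^{-1/2}$. By Chebyshev's inequality, for a suitable $C_1$, the event
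$$
{\cal A}_n=\big\{|\phi(x,\tau_j)-b_j|\le r_n\ \text{ for all }|x|\le\rho,\ 0\le j\le J\big\}
$$
has probability at least $1-C|\hat g(1)|^{-2}n^{-1/10}$. We may also assume that $|\phi(x,t)-\beta(t)|\le r_n$ for all $t$ and all $|x|\le\rho$.

Define
$$
\bar\Lambda_j(f)=K_j(b_j)\cdot f(\tau_j)-K_j(b_0)\cdot f(0)-\int\!\!\int_0^{\tau_j}K_j(\phi(x,t))\cdot f'(t)\,dt\,F(dx).
$$
We have $\esp e^{i\xi Y_k}=\hat g(\xi)\int e^{i\xi\phi(x,t_k)}F(dx)$, and $K_j$ is $1$-Lipschitz and bounded by $\pi/2$. Hence, whatever the values of the $b_j$,
\begin{equation}\label{eq:Z}
\bar\Lambda_j(f)-\Lambda_j(f)=\re\sum_{\xi\ \rm odd}\frac{c_{j,\xi}}{\hat g(\xi)}Z_{j,\xi}(f)+O\Big(\frac{\Lip f}n\Big),
\end{equation}
where
$$
Z_{j,\xi}(f)=\sum_{1\le k\le n\tau_j}\big(e^{i\xi Y_k}-\esp e^{i\xi Y_k}\big)\overline{\Delta_kf},
\qquad
\esp|Z_{j,\xi}(f)|^2\le\frac{(\Lip f)^2}n .
$$
We bound the random coefficients $|c_{j,\xi}|$ by $\bar c_\xi$ and apply Minkowski's inequality:
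\begin{equation}\label{eq:var}
\esp\|\Lambda(f)-\bar\Lambda(f)\|^2\le C(1+B_g(q))^2(\Lip f)^2/n .
\end{equation}

By (\ref{eq:K}), $|K_j(\phi)-e^{i\phi}|\le\int_0^\pi(1-q)\le\eta_0$. Comparing with (\ref{eq:D}), we get on ${\cal A}_n$
$$
\|\bar\Lambda(S_a)-D_{\theta^*}a\|\le C(\eta_0+r_n)\|a\| .
$$
Choose $\eta_0$, $\rho_1$, $n_0$ so that $r_n\le1$ and the right-hand side is at most $c_0\|a\|/4$. Now use (\ref{eq:c0}), and (\ref{eq:var}) for $f=e_1,\dots,e_m$. Outside a further event of probability at most $C(1+B_g(q))^2/n$,
\begin{equation}\label{eq:slope}
\|\Lambda(S_a)\|\ge c_0\|a\|/2\qquad\text{for all }a .
\end{equation}
Since $\|\Lambda(z_{\hat\theta_n})\|\le\|\Lambda(z)\|$, this implies $\|\hat\theta_n-\theta^*\|\le4\|\Lambda(z)\|/c_0$.

It remains to bound $\bar\Lambda(z)$. By (\ref{eq:id}), and because $F$ is centred,
\begin{multline*}
\bar\Lambda_j(z)=\int\big\{K_j(b_j)-K_j(\phi(x,\tau_j))\big\}\cdot(z(\tau_j)+x)\,F(dx)\\
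-\int\big\{K_j(b_0)-K_j(\phi(x,0))\big\}\cdot(z(0)+x)\,F(dx).
\end{multline*}
As $|K_j'(\gamma)|\le\min\{q(\gamma-b_0),q(\gamma-b_j)\}$, we obtain on ${\cal A}_n$
\begin{equation}\label{eq:bias}
\|\bar\Lambda(z)\|\le C\sup_{|\gamma|\le r_n}q(\gamma).
\end{equation}
The bound follows from (\ref{eq:bias}) and from (\ref{eq:var}) with $f=z$.

Independence of the $\e_k$ was used only to bound variances of linear combinations of the $e^{i\xi Y_k}$. In the dependent case, Ibragimov's inequality \cite{Ib} gives $|\Cov(e^{i\xi Y_k},e^{i\xi Y_l})|\le C\alpha_{|k-l|}$ for $k\ne l$. This proves the last assertion, for $C_2$ large enough.
\end{proof}

\subsection{Asymptotic normality}

The bias (\ref{eq:bias}) is exactly zero if $q$ vanishes on $[-r_n,r_n]$. Condition (\ref{eq:PW}) is what makes this compatible with $B_g(q)<\infty$. We ask that $-\log|\hat g|$ be comparable to a monotone function, as it is in the usual ordinary smooth and supersmooth classes.

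\begin{assumption}\label{ass:fourier}
There are $A\ge1$ and a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that for all $\xi\in\R$,
$$
A^{-1}e^{-A\omega(|\xi|)}\le|\hat g(\xi)|\le Ae^{-\omega(|\xi|)} .
$$
\end{assumption}

Under this assumption, (\ref{eq:PW}) means that $\int_1^\infty\omega(\xi)\xi^{-2}d\xi<\infty$. Define the geometric constants
$$
\eta=\eta_0/4,\qquad \rho_0=\min\{\rho_1,\eta/(2C_1)\},
$$
so that $r_n\le\eta$ for $\rho\le\rho_0$ and $n$ large. Let $E=\{\gamma:{\rm dist}(\gamma,\pi\Z)>2\eta\}$.

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{ass:geo}, \ref{ass:obs}, \ref{ass:fourier} and condition (\ref{eq:PW}) hold. There is a choice of $q$, not depending on $n$, $\theta^*$ or $F$, for which
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta^*\in\Theta,\ F\in{\cal C}(\rho_0)}\PP_{n,\theta^*,F}\big(\sqrt n\|\hat\theta_n-\theta^*\|>M\big)=0 .
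$$
Moreover, for each such $(\theta^*,F)$, $\sqrt n(\hat\theta_n-\theta^*)$ has a centred Gaussian limit, whose covariance matrix can be estimated consistently.
\end{thm}

\begin{proof}
We use the classical infinite convolution of uniform laws, see \cite{In}. Let
$$
\tilde\omega(\xi)=A\omega(2\xi+1)+2\log(1+\xi),\qquad
\lambda_j=\inf\{\xi\ge1:\tilde\omega(\xi)\ge j\}.
$$
Then
$$
\sum_{j\ge1}\frac1{\lambda_j}=\int_1^\infty\#\{j\ge 1:\lambda_j\le\xi\}\frac{d\xi}{\xi^2}\le\int_1^\infty\tilde\omega(\xi)\frac{d\xi}{\xi^2}<\infty .
$$
Choose $j_0$ with $\sum_{j>j_0}e/\lambda_j\le\eta$. Let $\chi$ be the convolution of the uniform densities on $[-e/\lambda_j,e/\lambda_j]$, $j>j_0$. It is supported in $[-\eta,\eta]$, and for $|\xi|\ge1$,
$$
|\hat\chi(\xi)|\le\prod_{j>j_0}\min\Big\{1,\frac{\lambda_j}{e|\xi|}\Big\}\le e^{j_0+1-\tilde\omega(|\xi|)} .
$$
Take $q=\chi*1_E$. Then $\int_0^\pi(1-q)=\eta_0$, $q=0$ on $[-\eta,\eta]$, and
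$$
|q_l|\le|\hat\chi(2l)|\le C(1+|l|)^{-2}e^{-A\omega(4|l|+1)} .
$$
Since $|2l+2l'+1|\le4\max(|l|,|l'|)+1$, Assumption \ref{ass:fourier} gives $B_g(q)<\infty$. The first assertion follows from Proposition \ref{prop:bound}.

Now fix $(\theta^*,F)$. In probability, $b_j$ converges to $\Arg\int e^{i\phi(x,\tau_j)}F(dx)$. Each $c_{j,\xi}$ is a continuous function of $(b_0,b_j)$, so it converges to a constant $c^*_{j,\xi}$. As $B_g(q)<\infty$, $\tilde K_j$ converges uniformly, in probability, to a deterministic continuous periodic function $\tilde K_j^*$. By (\ref{eq:var}) and (\ref{eq:slope}), the matrix $\hat D$ of $a\mapsto\Lambda(S_a)$ converges in probability to a deterministic injective matrix $D$.

By (\ref{eq:bias}), $\bar\Lambda(z)=0$ with probability tending to one. In (\ref{eq:Z}) we may replace $c_{j,\xi}$ by $c^*_{j,\xi}$ with an error $o_\PP(n^{-1/2})$: this holds for each term, and the tail of the series is controlled as in (\ref{eq:var}). Thus
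$$
\sqrt n\,\Lambda_j(z)=-\frac1{\sqrt n}\sum_{1\le k\le n\tau_j}\big\{\tilde K^*_j(Y_k)-\esp\tilde K^*_j(Y_k)\big\}\cdot n\Delta_kz+o_\PP(1).
$$
The summands are independent and uniformly bounded, and $n\Delta_{\lceil nt\rceil}z\to z'(t)$ for almost every $t$. By Lindeberg's theorem, $\sqrt n\,\Lambda(z)$ converges in law to ${\cal N}(0,\Gamma)$, where, with $Y(t)=\phi(\e_1,t)+V_1$,
$$
\Gamma_{jl}=\int_0^{\tau_j\wedge\tau_l}\Cov\big(\tilde K_j^*(Y(t))\cdot z'(t),\ \tilde K_l^*(Y(t))\cdot z'(t)\big)\,dt .
$$
When $\hat D$ is injective, $\hat\theta_n-\theta^*=-(\hat D^T\hat D)^{-1}\hat D^T\Lambda(z)$. So $\sqrt n(\hat\theta_n-\theta^*)$ has a centred Gaussian limit with covariance $(D^TD)^{-1}D^T\Gamma D(D^TD)^{-1}$.

Finally, let $\hat\Gamma=\frac n2\sum_{k=2}^nd_kd_k^T$, where
$$
d_{k,j}=1_{t_k\le\tau_j}\{\tilde K_j(Y_k)-\tilde K_j(Y_{k-1})\}\cdot\Delta_kz_{\hat\theta_n}.
$$
Replacing $\tilde K_j$ and $\hat\theta_n$ by their limits changes $\hat\Gamma$ by $o_\PP(1)$. What remains is an average of bounded $1$-dependent matrices whose mean tends to $\Gamma$. Hence $\hat\Gamma$ is consistent.
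\end{proof}

By Proposition \ref{prop:bound}, the rate $\sqrt n$ also holds for identically distributed trajectory noise with summable strong mixing coefficients.

\section{Likelihood and loss of information}
\label{sec:lik}

In this section $\theta^*$ is an interior point of $\Theta$. We suppose that, for a continuous nondecreasing function $\omega\ge0$,
\begin{equation}\label{eq:QA}
|\hat g(\xi)|\le Ae^{-\omega(|\xi|)},\qquad\int_1^\infty\frac{\omega(\xi)}{\xi^2}\,d\xi=\infty .
\end{equation}
We also need some control of the tails of $g$. Write $\|\cdot\|_{p,g}$ for the norm of $L^p(g)=L^p(g(v)dv)$.

\begin{assumption}\label{ass:reg}
The density $g$ is positive and $\esp|V_1|^\nu<\infty$ for some $\nu\in(0,1]$. For every $p<\infty$, the map $s\mapsto G_s=g(\cdot-s)/g$ is twice continuously differentiable from $\R$ to $L^p(g)$.
\end{assumption}

The differentiability condition holds for Gaussian densities. By dominated convergence, it also holds whenever the first two derivatives of $\log g$ are continuous and bounded.

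\begin{thm}\label{thm:lower}
Suppose that Assumptions \ref{ass:geo}, \ref{ass:reg} and condition (\ref{eq:QA}) hold. Let $F^*$ be any law on $\{|x|\le R/2\}$ and let $a\in\R^m$. Assume either that $S_a$ is constant, or that
\begin{equation}\label{eq:graph}
z'(t)\cdot e^{i\gamma_0}\ge c\quad\text{for almost every }t,\text{ for some }\gamma_0\in\R,\ c>0 .
\end{equation}
Then for all $r\in(0,R/2]$ and $\delta>0$, there are $W\ge0$ and $Q_0,Q_1\in{\cal S}(r)$ such that the laws
\begin{equation}\label{eq:Fn}
F_{n,j}=\Big(1-\frac W{\sqrt n}\Big)F^*+\frac W{\sqrt n}\,Q_j,\qquad j=0,1,
\end{equation}
satisfy
$$
\limsup_{n\to\infty}\big\|\PP_{n,\theta^*,F_{n,0}}-\PP_{n,\theta^*+a/\sqrt n,F_{n,1}}\big\|_{TV}\le\delta .
$$
\end{thm}

We shall show that the score in the direction $a$ is a limit of nuisance scores. By duality, this amounts to studying the estimating functions whose mean is the same for all small symmetric noises.

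\subsection{Unique continuation}

Call a function $f$ on an open interval \emph{$\omega$-regular} if each point of the interval is the centre of a complex disc on which the following holds. There are $c,C>0$ and, for each $\lambda\ge1$, a holomorphic function $f_\lambda$ such that
\begin{equation}\label{eq:regular}
|f(s)-f_\lambda(s)|\le Ce^{-c\omega(\lambda)}\ \text{ for real }s,
\qquad
|f_\lambda(\zeta)|\le Ce^{C\omega(\lambda)+C\lambda|\im\zeta|}.
\end{equation}
Since $\omega$ is unbounded, such functions are continuous. They form a vector space. An integral of such functions against a finite measure is $\omega$-regular when the discs and constants are uniform.

The next lemma is a form of Beurling's theorem \cite[Chapter VII]{Ko}, and we include a proof. It uses the following consequence of the two-constants theorem \cite[Section 4.3]{Ra}. For every $\vartheta\in(0,1)$ there is $\delta_\vartheta\in(0,1)$ such that, for $\psi$ holomorphic in the unit disc and $M_0\le M_1$,
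\begin{equation}\label{eq:two}
|\psi|\le M_1,\quad|\psi|\le M_0\text{ on }(-1,0]
\quad\Longrightarrow\quad
|\psi(\zeta)|\le M_0^\vartheta M_1^{1-\vartheta}\text{ for }|\zeta|\le\delta_\vartheta .
\end{equation}

\begin{lemma}\label{lem:uc}
An $\omega$-regular function that vanishes on a nonempty open subinterval vanishes identically. If $\omega$ is linear, a function satisfying (\ref{eq:regular}) extends holomorphically to a smaller concentric disc, with a radius and a bound depending only on $\omega$, $c$, $C$ and the original radius.
\end{lemma}

\begin{proof}
For the first part, it suffices to show the following: if $f=0$ on $[-d,0]$ and (\ref{eq:regular}) holds for $|\zeta|<2d$, where $d\le1$, then $f=0$ on $[0,d]$.

For large $j$, choose $\lambda_j$ with $\omega(\lambda_j)=2^j$ and put $\ell_j=d\min\{1,2^j/\lambda_j\}$. Since $\int_{\lambda_j}^{\lambda_{j+1}}\omega(\xi)\xi^{-2}d\xi\le2^{j+1}/\lambda_j$, condition (\ref{eq:QA}) gives $\sum_j\ell_j=\infty$. Choose $\vartheta$ with $\vartheta c-2C(1-\vartheta)\ge3c/4$.

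Suppose that $|f|\le e^{-c2^j}$ on $[-d,s]$ for some $s\in[0,d]$. On the disc of centre $s$ and radius $\ell_j$ we have $|f_{\lambda_j}|\le Ce^{2C2^j}$. On its left radius we have $|f_{\lambda_j}|\le(C+1)e^{-c2^j}$. By (\ref{eq:two}), for $j$ large,
$$
|f|\le(2C+1)e^{-\frac34c2^j}\le e^{-c2^{j-1}}\qquad\text{on }[-d,s+\delta_\vartheta\ell_j].
$$
Fix a large $j_0$, and take $j_1$ with $\delta_\vartheta\sum_{j_0<j\le j_1}\ell_j>d$. Start from $s=0$ and $j=j_1$, and repeat this step with decreasing $j$ until $s$ exceeds $d$. We obtain $|f|\le e^{-c2^{j_0}}$ on $[0,d]$, and $j_0$ is arbitrarily large.

If $\omega$ is linear, $f_{j+1}-f_j$ is exponentially small in $j$ on the real diameter and at most exponentially large on the disc. By (\ref{eq:two}) with $\vartheta$ close to $1$, the series $\sum_j(f_{j+1}-f_j)$ converges geometrically on a smaller disc.
\end{proof}

\begin{lemma}\label{lem:mean}
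Let $H\in L^{4/3}(g)$ and $h(s)=\int H(v)g(v-s)\,dv$. There are entire functions $h_\lambda$ such that, for every $S>0$, $|s|\le S$, $\zeta\in\C$ and $\lambda\ge1$,
$$
|h(s)-h_\lambda(s)|\le C\|H\|_{4/3,g}\,e^{-c\omega(\lambda)},
\qquad
|h_\lambda(\zeta)|\le C\|H\|_{4/3,g}\,e^{\omega(\lambda)+2\lambda|\im\zeta|}.
$$
The constants $c,C>0$ may depend on $S$, but not on $H$ or $\lambda$.
\end{lemma}

\begin{proof}
We may take $\|H\|_{4/3,g}=1$. Let $\psi$ be an even real Schwartz function with $1_{[-1,1]}\le\hat\psi\le1_{[-2,2]}$, and let $g_\lambda$ be the convolution of $g$ with $\lambda\psi(\lambda\,\cdot)$. Assumption \ref{ass:reg} gives $\int|g(v-s)-g(v)|dv\le C|s|$. Taking $s=\pi/\xi$ shows that $|\hat g(\xi)|\le C/|\xi|$. Hence
$$
\int|g-g_\lambda|^2\le\int_{|\xi|\ge\lambda}|\hat g|^{1/2}|\hat g|^{3/2}\le Ce^{-\omega(\lambda)/2}.
$$
Also $\int|v|^\nu|g-g_\lambda|\,dv\le C$. Splitting at $|v|=e^{\omega(\lambda)/4}$ and using the Cauchy--Schwarz inequality, we find
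$$
\int|g-g_\lambda|\le CL^{-2},\qquad L=e^{\nu\omega(\lambda)/16}.
$$
Put $H_L=H1_{|H|\le L}$ and $h_\lambda(s)=\int H_L(v)g_\lambda(v-s)\,dv$. This function is bounded by $CL$ on $\R$ and has spectrum in $[-2\lambda,2\lambda]$. It is therefore entire and bounded by $CLe^{2\lambda|\im\zeta|}$. Finally $\|H-H_L\|_{7/6,g}\le L^{-1/7}$, so that by H\"older's inequality
$$
|h(s)-h_\lambda(s)|\le L^{-1/7}\|G_s\|_{7,g}+CL^{-1}.
$$
This gives the first bound, since $\|G_s\|_{7,g}$ is bounded for $|s|\le S$.
\end{proof}

\subsection{Time averages of functions of the bearing}

Let $H\in L^{4/3}(g(v)dv\,dt)$ be real, and put
\begin{equation}\label{eq:u}
h(\gamma,t)=\int H(v,t)\,g(v+\beta(t)-\gamma)\,dv,
\qquad
u(x)=\int_0^1h(\phi(x,t),t)\,dt .
\end{equation}
Thus $u(x)$ is the time average of the mean of $H(Y-\beta(t),t)$ when the displacement equals $x$. Primes on $h$ denote derivatives in $\gamma$. For $\gamma$ in a compact set, $h$, $h'$ and $h''$ are bounded by $C\|H(\cdot,t)\|_{4/3,g}$, which is integrable in $t$.

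Lemma \ref{lem:mean} has the following consequence. Let $\psi(\zeta,t)$ be bounded, measurable in $t$, holomorphic in $\zeta$ on a disc centred on $\R$, and real for real $\zeta$. On the disc of half the radius, $|\im\psi|\le C|\im\zeta|$. Hence, on that disc,
\begin{equation}\label{eq:comp}
s\mapsto\int_0^1h(\psi(s,t),t)\,dt\quad\text{satisfies (\ref{eq:regular})},
\end{equation}
with constants that depend on $\psi$ only through its bound and the radius.

\begin{prop}\label{prop:rigid}
If $u(x)+u(-x)=2u(0)$ near the origin, then $u$ is constant on $\{|x|<R\}$. If moreover (\ref{eq:graph}) holds, then $h(\cdot,t)$ is constant for almost every $t$.
\end{prop}

\begin{proof}
Subtracting a constant from $H$, we may assume that $u(0)=0$.

\emph{Step 1: extension to the plane.} Let $R'=\max|z|$ and
$$
\Sigma=\{x:\re x\le-R,\ |\im x|\le R'\}.
$$
For $x\notin\Sigma$, $z(t)+x$ never lies in $(-\infty,0]$. So (\ref{eq:u}) defines a bounded $C^2$ function outside $\Sigma$, and by (\ref{eq:comp}) its restrictions to open segments are $\omega$-regular. By Lemma \ref{lem:uc}, a function with this property on a connected open set vanishes as soon as it vanishes near one point. Indeed, in any disc of the domain, it vanishes along every segment starting from an interior point of its zero set.

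The complement of $\Sigma\cup(-\Sigma)$ is connected, so $u(x)=-u(-x)$ there. We may therefore define a bounded odd $C^2$ function on the whole plane by
$$
U(x)=u(x)\ \text{ for }x\notin\Sigma,\qquad U(x)=-u(-x)\ \text{ for }x\notin-\Sigma .
$$
The Laplacian of $u$ is
\begin{equation}\label{eq:lap}
\Delta u(x)=\int_0^1\frac{h''(\phi(x,t),t)}{|z(t)+x|^2}\,dt .
\end{equation}
Using this for $\re x\ge0$, and oddness for $\re x\le0$, we get $|\Delta U(x)|\le C/(1+|x|^2)$.

\emph{Step 2: the Fourier transform of $U$ vanishes on a cone.} Choose a small $\gamma_1>0$ such that
\begin{equation}\label{eq:half}
\Sigma\subset\{x:x\cdot e^{i\gamma}\le-R/2\}\qquad\text{for }|\gamma|\le\gamma_1 .
\end{equation}
Let $|\gamma|\le\gamma_1$ and $p>-R/2$. Along the line $x=e^{i\gamma}(p+is)$, the angle $\phi(x,t)$ runs from $\gamma-\pi/2$ to $\gamma+\pi/2$, and
$$
\frac{ds}{|z(t)+x|^{2}}=\frac{d\phi}{p+z(t)\cdot e^{i\gamma}}.
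$$
So (\ref{eq:lap}) gives
\begin{equation}\label{eq:line}
\int_\R\Delta u\big(e^{i\gamma}(p+is)\big)\,ds
=\int_0^1\frac{h'(\gamma+\frac\pi2,t)-h'(\gamma-\frac\pi2,t)}{p+z(t)\cdot e^{i\gamma}}\,dt .
\end{equation}
As a function of $p\in\C$, the right-hand side is holomorphic outside a compact segment of $(-\infty,-R/2]$ and tends to $0$ at infinity. It is odd near $p=0$, because $U$ is odd. It thus extends to an entire function, which is zero by Liouville's theorem. By oddness again, $\Delta U$ has integral zero on every line orthogonal to $e^{i\gamma}$, for $|\gamma|\le\gamma_1$.

Let $\varphi$ be a Schwartz function whose Fourier transform has compact support in the open cone $\{\xi\ne0:|\Arg\xi|<\gamma_1\}$. Fourier inversion in polar coordinates gives $\varphi(x)=\int_{-\gamma_1}^{\gamma_1}\varphi_\gamma(x\cdot e^{i\gamma})\,d\gamma$, where the $\varphi_\gamma$ are bounded in the Schwartz space of $\R$. The decay of $\Delta U$ justifies Fubini's theorem, and $\int\varphi\,\Delta U=0$. Each such $\varphi$ is the Laplacian of another one, so
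\begin{equation}\label{eq:cone}
\int U(x)\varphi(x)\,dx=0 .
\end{equation}

\emph{Step 3: rotation of the cone.} We claim that $\gamma\mapsto U(e^{i\gamma}x)$ is $\omega$-regular, with discs and constants uniform in $x$. It is enough to check this near $\gamma=0$ and, by oddness, for $\re x\ge0$. By (\ref{eq:half}), $e^{i\gamma}x\notin\Sigma$ for $|\gamma|\le\gamma_1$. With $w=x/(z(t)+x)$, we have $|w|\le1+R'/R$ and, for small $\gamma$,
$$
\phi(e^{i\gamma}x,t)=\phi(x,t)+\frac1{2i}\Big\{\log\big(1+(e^{i\gamma}-1)w\big)-\log\big(1+(e^{-i\gamma}-1)\bar w\big)\Big\}.
$$
The right-hand side is holomorphic and uniformly bounded for $\gamma$ in a fixed disc. The claim follows from (\ref{eq:comp}).

Hence $\gamma\mapsto\int U(e^{i\gamma}x)\varphi(x)\,dx$ is $\omega$-regular on $\R$. It vanishes near $0$ by (\ref{eq:cone}), and so everywhere by Lemma \ref{lem:uc}. Thus the Fourier transform of $U$ vanishes on every rotated cone, and is supported at the origin. So $U$ is a bounded polynomial, and $U=U(0)=0$. This proves the first assertion.

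\emph{Step 4: periodicity of $h$.} Assume now (\ref{eq:graph}). For $\gamma$ in an open interval $I$ around $\gamma_0$, the map $t\mapsto z(t)\cdot e^{i\gamma}$ is strictly increasing. By Weierstrass' theorem, an integrable function of $t$ that is orthogonal to all its nonnegative integer powers vanishes almost everywhere.

The set $-z([0,1])$ is a graph, so its complement is connected. For $x$ in this complement, each determination of $\arg(z(t)+x)$ that is continuous in $t$ defines a branch of $u$. One passes from each branch to the next by following a large circle. By the continuation argument of Step 1, all branches vanish.

Formula (\ref{eq:line}) holds for every $\gamma$ and all large $p$, with the appropriate branch. Expand its right-hand side in powers of $1/p$. For each $\gamma\in I$ we obtain $h'(\gamma+\frac\pi2,t)=h'(\gamma-\frac\pi2,t)$ for almost every $t$. By continuity in $\gamma$, the null set can be chosen independent of $\gamma$. So for almost every $t$, $h(\cdot+\pi,t)-h(\cdot,t)$ is constant on an interval, and then on $\R$ by Lemmas \ref{lem:uc} and \ref{lem:mean}. Thus
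$$
h(\gamma,t)=k(t)\gamma+h_0(\gamma,t),
$$
with $k$ integrable and $h_0(\cdot,t)$ $\pi$-periodic.

The contribution of $h_0$ to $u$ is single valued, and continuous on the whole plane by dominated convergence. Let $x$ tend to $-z(\tau)$, $0<\tau<1$, from either side of the graph. Choose the two determinations whose limits agree for $t>\tau$. Their limits differ by $2\pi$ for $t<\tau$. Since both branches of $u$ vanish, $\int_0^\tau k(t)\,dt=0$. Hence $k=0$ almost everywhere, $h(\cdot,t)$ is $\pi$-periodic, and $u=0$ on the plane.

\emph{Step 5: conclusion.} Away from the origin, the Fourier transform of $x\mapsto e^{2il\arg x}$, $l\in\Z$, is $4\pi(-1)^l|l|\,|\xi|^{-2}e^{2il\arg\xi}$, see \cite[Chapter III, \S3]{Ste}. Let ${\cal M}$ be the operator on $\pi$-periodic functions that multiplies the $l$-th Fourier coefficient by $(-1)^l|l|$. It is bounded from $C^2$ to $C^0$. Taking the Fourier transform of $u=0$ gives
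$$
\int_0^1\exp\big\{i\lambda\,(z(t)\cdot e^{i\gamma})\big\}\,({\cal M}h)(\gamma,t)\,dt=0,\qquad\lambda>0,\ \gamma\in\R .
$$
Expanding in powers of $\lambda$, we see as in Step 4 that $({\cal M}h)(\cdot,t)$ vanishes on $I$ for almost every $t$. Let $\chi$ be a smooth periodic mollifier with small support. Then $\chi*{\cal M}h=({\cal M}\chi)*h$ is $\omega$-regular by Lemma \ref{lem:mean} and vanishes on an interval, hence everywhere. Letting the support shrink gives ${\cal M}h=0$. So $h(\cdot,t)$ is constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathbb D$ be the Banach space of continuous maps from $[0,1]$ to $L^4(g)$. It embeds continuously in $\mathbb B=L^4(g(v)dv\,dt)$. Put
$$
\Phi_{x,\theta}(t)=G_{\Arg(z_\theta(t)+x)-\beta(t)},\qquad\Phi_x=\Phi_{x,\theta^*}.
$$
By Assumption \ref{ass:reg}, $(x,\theta)\mapsto\Phi_{x,\theta}$ is $C^2$ with values in $\mathbb D$, for $|x|<R$ and $\theta$ near $\theta^*$. Let
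$$
\ell=\int a^T\nabla_\theta\Phi_{x,\theta^*}\,F^*(dx)\in\mathbb D .
$$

We claim that $\ell$ belongs to the closed linear span in $\mathbb B$ of the functions $\Phi_x+\Phi_{-x}-2\Phi_0$, $|x|\le r$. Let $H\in L^{4/3}(g(v)dv\,dt)$ annihilate them. Since $\langle H,\Phi_x\rangle=u(x)$, Proposition \ref{prop:rigid} applies. Moreover
$$
\langle H,\ell\rangle=\int\!\!\int_0^1h'(\phi(x,t),t)\,\nabla_x\phi(x,t)\cdot S_a(t)\,dt\,F^*(dx).
$$
If $S_a$ is constant, this equals $\int\nabla u(x)\cdot S_a\,F^*(dx)=0$. If (\ref{eq:graph}) holds, it vanishes because $h'=0$. The claim follows from the Hahn--Banach theorem.

So for any $\epsilon>0$ there is a finitely supported symmetric signed measure $\mu$ on $\{|x|\le r\}$, of total mass zero, such that
\begin{equation}\label{eq:approx}
\Big\|\ell+\int\Phi_x\,\mu(dx)\Big\|_{\mathbb B}\le\epsilon .
\end{equation}
By the Jordan decomposition, $\mu=W(Q_1-Q_0)$ with $Q_0,Q_1\in{\cal S}(r)$. Define $F_{n,j}$ by (\ref{eq:Fn}) and put
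$$
p_{n,0}=\int\Phi_x\,F_{n,0}(dx),\qquad p_{n,1}=\int\Phi_{x,\theta^*+a/\sqrt n}\,F_{n,1}(dx).
$$
Under the two laws to be compared, $Y_k-\beta(t_k)$ has density $p_{n,0}(t_k)\,g$ and $p_{n,1}(t_k)\,g$ respectively. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big\|\sqrt n\,(p_{n,1}-p_{n,0})-\ell-\int\Phi_x\,\mu(dx)\Big\|_{\mathbb D}\le C\,\frac{1+W}{\sqrt n},
\end{equation}
where $C$ does not depend on $\mu$.

If $W\le\sqrt n/2$, then $p_{n,0}\ge\frac12\int\Phi_xF^*(dx)$. Since $\int G_s^{-2}g=\int G_{-s}^3\,g$ is locally bounded in $s$, Jensen's inequality gives $\|1/p_{n,0}(t)\|_{2,g}\le C$. We bound the Kullback--Leibler divergence of each coordinate by its $\chi^2$ divergence, and use the Cauchy--Schwarz inequality. The divergence between the two product laws is then at most
\begin{equation}\label{eq:KL}
\sum_{k=1}^n\int\frac{(p_{n,1}(t_k)-p_{n,0}(t_k))^2}{p_{n,0}(t_k)}\,g
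\le\frac Cn\sum_{k=1}^n\big\|\sqrt n\,(p_{n,1}-p_{n,0})(t_k)\big\|_{4,g}^2 .
\end{equation}
By (\ref{eq:approx}), (\ref{eq:taylor}) and the convergence of Riemann sums, the upper limit of (\ref{eq:KL}) is at most $C\epsilon^2$, with $C$ independent of $\epsilon$. Pinsker's inequality ends the proof. \qed

\section{Application to BOT: necessary and sufficient conditions}
\label{sec:bot}

Say that $\theta$ is \emph{$\sqrt n$-estimable} over classes ${\cal F}_n$ of noise laws if there are estimators $T_n$ such that
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta,\ F\in{\cal F}_n}\PP_{n,\theta,F}\big(\sqrt n\|T_n-\theta\|>M\big)=0 .
$$
The definition for a linear form of $\theta$ is the same. Our last assumption expresses that the initial position is unknown.

\begin{assumption}\label{ass:transl}
There is $a\in\R^m$ such that $S_a$ is a nonzero constant.
\end{assumption}

\begin{thm}\label{thm:main}
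Under Assumptions \ref{ass:geo}--\ref{ass:transl}, for every $\rho\in(0,\rho_0]$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\theta$ is $\sqrt n$-estimable over ${\cal C}(\rho)$;
\item[(ii)] $\theta$ is $\sqrt n$-estimable over ${\cal S}(\rho)$;
\item[(iii)] $\displaystyle\int_\R(1+\xi^2)^{-1}\log|\hat g(\xi)|\,d\xi>-\infty$.
\end{enumerate}
If (iii) fails and (\ref{eq:graph}) holds at some interior point of $\Theta$, then no nonzero linear form of $\theta$ is $\sqrt n$-estimable over ${\cal S}(\rho)$.
\end{thm}

\begin{proof}
Theorem \ref{thm:upper} shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, then (\ref{eq:QA}) holds. Given $M$, choose $a$ with $S_a$ constant and $\|a\|>2M$. Apply Theorem \ref{thm:lower} with $r=\rho$ and any $F^*\in{\cal S}(\rho)$. The two parameters are more than $2M/\sqrt n$ apart. So for any estimator, the probabilities under the two laws of an error larger than $M/\sqrt n$ add up to at least $1-\delta-o(1)$. Hence (ii) fails. For a linear form $v^T\theta$ under (\ref{eq:graph}), argue in the same way with any $a$ such that $v^Ta>2M$.
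\end{proof}

Condition (\ref{eq:graph}) holds when the target moves uniformly and its speed exceeds the top speed of the observer. This is the case in the simulations of \cite{GL}.

The implication from (iii) to (i) does not use Assumption \ref{ass:reg}, and it applies for instance to Laplace errors. Gaussian, logistic, Student and symmetric stable densities satisfy Assumptions \ref{ass:fourier} and \ref{ass:reg}. For $\hat g(\xi)=\exp(-|\sigma\xi|^\alpha)$, $0<\alpha\le2$, condition (iii) holds if and only if $\alpha<1$. It fails for the logistic and Student laws, whose characteristic functions decay exponentially. For all the negative cases in this list, we can say exactly how small the trajectory noise has to be.

\begin{thm}\label{thm:small}
Suppose that Assumptions \ref{ass:geo}, \ref{ass:obs}, \ref{ass:reg} and \ref{ass:transl} hold, and that $0<|\hat g(\xi)|\le Ae^{-|\xi|/A}$ for some $A>0$ and all $\xi$. Let $\rho_n\in(0,\rho_0]$. Then $\theta$ is $\sqrt n$-estimable over ${\cal C}(\rho_n)$ if and only if $\rho_n=O(n^{-c})$ for some $c>0$. The same is true for ${\cal S}(\rho_n)$.
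\end{thm}

\begin{proof}
Suppose that $\rho_n=O(n^{-c})$, where we may take $c\le1/5$. Choose an integer $k\ge1/(4c)$, and let $q(\gamma)=(1-\cos^{2L}\gamma)^k$, with the integer $L$ so large that $\int_0^\pi(1-q)\le\eta_0$. This is a trigonometric polynomial, so $B_g(q)<\infty$. Also $q(\gamma)\le(L\gamma^2)^k$, so $\sup_{|\gamma|\le r_n}q=O(n^{-1/2})$. By Proposition \ref{prop:bound}, $\theta$ is $\sqrt n$-estimable over ${\cal C}(\rho_n)$.

Suppose now that there is no such $c$. Then $\rho_n=n^{-o(1)}$ along a subsequence, to which we restrict $n$. We follow the proof of Theorem \ref{thm:lower} with $\omega(\xi)=\xi/A$, with $F^*$ the point mass at $0$, and with $S_a$ constant.

By Lemmas \ref{lem:uc} and \ref{lem:mean}, the functions $s\mapsto\int HG_s\,g$ are real analytic. Their derivatives are locally bounded, uniformly over $\|H\|_{4/3,g}\le1$. By duality and Taylor's formula, $s\mapsto G_s$ is $C^\infty$ with values in $L^4(g)$. Hence $x\mapsto\Phi_x$ is $C^\infty$ with values in $\mathbb D$.

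Let $H\in L^{4/3}(g(v)dv\,dt)$ annihilate all partial derivatives of $\Phi_x$ of positive even order at $x=0$. Then $u(x)+u(-x)-2u(0)$ vanishes to infinite order at $0$. It is analytic on each diameter of $\{|x|<R\}$, so it vanishes on this disc. Proposition \ref{prop:rigid} gives $\langle H,\ell\rangle=0$ as before. So for any $\epsilon>0$ there is a real even polynomial $P$ in two variables, without constant term and of degree at most some $k\ge2$, such that
$$
\big\|\ell+P(\partial_x)\Phi_x|_{x=0}\big\|_{\mathbb B}\le\epsilon .
$$

In $P(\partial_x)$, replace each first order derivative by the centred difference quotient of step $s_n=k^{-1}\min\{\rho_n,1/\log n\}$. This gives a signed measure $\mu_n$ of total mass zero, supported in $\{|x|\le\rho_n\}$, and symmetric because $P$ is even. Its total variation is $O(s_n^{-k})=n^{o(1)}$, and
$$
\int\Phi_x\,\mu_n(dx)\longrightarrow P(\partial_x)\Phi_x|_{x=0}\qquad\text{in }\mathbb D .
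$$
Write $\mu_n=W_n(Q_{n,1}-Q_{n,0})$ and define $F_{n,0},F_{n,1}\in{\cal S}(\rho_n)$ as in (\ref{eq:Fn}). Since $W_n/\sqrt n\to0$, inequalities (\ref{eq:taylor}) and (\ref{eq:KL}) again bound the limiting Kullback--Leibler divergence by $C\epsilon^2$. As $\|a\|$ is arbitrarily large and $\epsilon$ arbitrarily small, $\theta$ is not $\sqrt n$-estimable over ${\cal S}(\rho_n)$.
\end{proof}

\section{Further considerations}
\label{sec:further}

Theorem \ref{thm:main} concerns a fixed density $g$ as $n$ tends to infinity. For an accurate Gaussian sensor, the obstruction appears only at very large sample sizes, and the estimator of Section \ref{sec:ls} remains useful.

\begin{prop}\label{prop:gauss}
Under Assumptions \ref{ass:geo} and \ref{ass:obs}, let $g$ be the ${\cal N}(0,\sigma^2)$ density, $0<\sigma\le1$. There are a choice of $q$ depending on $\sigma$, and positive geometric constants $c$, $C$, $n_1$, such that for all $n\ge n_1$, $M>0$, $\theta^*\in\Theta$ and $F\in{\cal C}(\rho_0)$,
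$$
\PP_{n,\theta^*,F}\Big(\|\hat\theta_n-\theta^*\|>\frac M{\sqrt n}+Ce^{-c/\sigma^2}\Big)\le C\big(M^{-2}+n^{-1/10}\big).
$$
\end{prop}

\begin{proof}
Let $q$ be the convolution of $1_E$ with the ${\cal N}(0,3\sigma^2)$ density. Then $\int_0^\pi(1-q)=\eta_0$ and $q\le2e^{-\eta^2/(6\sigma^2)}$ on $[-\eta,\eta]$. Also $|q_l|\le C(1+|l|)^{-1}e^{-6\sigma^2l^2}$. Since $(2l+2l'+1)^2\le12l^2+12l'^2+3$,
$$
B_g(q)\le C\sum_{l,l'\in\Z}\frac1{(1+|l|)(1+|l'|)(1+|l+l'|)}<\infty,
$$
uniformly in $\sigma\le1$. Apply Proposition \ref{prop:bound}.
\end{proof}

Thus the error is of order $n^{-1/2}$ as long as $n\le e^{2c/\sigma^2}$. The simulations of \cite{GL} use $\sigma=10^{-3}$ and $n=2000$, and could not be expected to reveal the loss of information.

Some questions are not settled here. We do not claim that $\hat\theta_n$ has minimal asymptotic variance when (\ref{eq:PW}) holds, and we do not determine the best rate when it fails. The upper bounds require the trajectory noise to be bounded by the geometric constant $\rho_0$. The lower bounds apply to every class of noise laws that contains some ${\cal S}(\rho)$. Finally, the equivalence in Theorem \ref{thm:main} uses Assumptions \ref{ass:fourier} and \ref{ass:reg}. It does not cover characteristic functions with zeros, or densities with very irregular tails.

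\end{document}
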